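\documentclass[a4paper,onecolumn,english,prl,aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}
\newcommand{\ccr}[1]{c_{\mathrm{cr}}^{(#1)}}
\newcommand{\cab}[1]{c_{\mathrm{ab}}^{(#1)}}
\newcommand{\te}{\tilde{\varepsilon}}

\begin{document}

\title{Global Dynamics of Sequential Desynchronization in a Solvable Network\\
of Spiking Neurons with Partial Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Increasing the strength $c$ of a partial reset destabilizes clusters of spiking neurons one size after another. We turn this local statement into a global one for the network in which the bifurcation points were first computed: identical, globally coupled neurons with a convex logarithmic rise function and a linear partial reset. For all $0<c\le1$ and all pairwise distinct initial phases we bound the size of recurring avalanches and list the firing patterns on which the network can settle. One explicit inequality decides whether every such orbit settles for every $c$. Orbits that never settle are confined to an explicit window of reset strengths, and near both of its ends they fill open sets. Along them, avalanches above the local stability limit recur forever.
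\end{abstract}

\maketitle

Whether a group of spiking neurons keeps firing together depends on the fate of the input that its members receive in excess of threshold. If this charge is discarded, identical neurons that have once fired together never separate. Groups can then only grow, and the division of the network into groups eventually freezes \cite{MS}. If a fraction $c$ of the charge survives the reset, groups can break apart as well as merge, and it is no longer clear that a final firing pattern exists.

Kirst, Geisel and Timme \cite{KGT} introduced such a \emph{partial reset}. For $N$ globally coupled neurons with a convex logarithmic rise function they computed the points $\ccr{N}<\dots<\ccr{2}$, where a periodically recurring cluster of $a$ neurons is unstable for $c>\ccr{a}$. Kirst and Timme \cite{KT} added an implicit existence criterion for cluster states, their linear stability against displacements of whole clusters, and stability bounds for wider classes of rise and reset functions. These results concern given cluster states. Where arbitrary initial conditions lead was explored by simulation. Global results for convex rise functions, such as convergence to phase-locked clusters \cite{MaS} or exact basin volumes in small networks \cite{OK}, have been obtained for a complete reset, under which clusters cannot split.

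In this Letter we analyze the network of Ref.~\cite{KGT} for arbitrary distinct initial phases and all $0<c\le1$, including the whole range of the transition. Splitting and merging turn out to be governed by one function of the cluster size. It yields a bound on all recurring avalanches, a convergence criterion for individual orbits, and the list of final patterns. It also shows exactly when the local bifurcation points are the global ones. For large networks at fixed total coupling they are not: in an interval of $c$, open sets of orbits rearrange their clusters forever.

The model has $N\ge3$ neurons with phases $\phi_i$, $\dot\phi_i=1$, and potentials $u_i=U_b(\phi_i)$, where
\begin{equation}
U_b(\phi)=\frac1b\ln\left(1+(e^b-1)\phi\right),\qquad b<0 .
\end{equation}
A neuron spikes when its potential reaches or exceeds $1$. Each spike instantly raises all other potentials by $\te$, where $0<\varepsilon=(N-1)\te<1$, and may make further neurons spike, each at most once. When this avalanche has ended with $a$ participants, the potentials held just before it are replaced according to
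\begin{equation}
u_i\mapsto
\begin{cases}
c\left(u_i+(a-1)\te-1\right) & \text{for participants},\\
u_i+a\te & \text{otherwise}.
\end{cases}
\label{eq:model}
\end{equation}
Throughout, $0<c\le1$, and an \emph{orbit} starts from pairwise distinct phases in $[0,1)$. (Equal phases would stay equal however unstable their cluster.) After an avalanche the participants keep their order and lie below $a\te$, hence below all other neurons. Thus phases remain distinct and the neurons fire in a fixed cyclic order (cf.~\cite{KT}). Each avalanche is triggered by one neuron, its \emph{leader}; the other participants are \emph{followers}. We say that an orbit \emph{settles} if, from some time on, every neuron is always a leader or always a follower, so that the same groups fire in every cycle.

To state the results, put $q=e^{b\te}<1$, $K=e^{-b(1-\varepsilon)}>1$, and for all integers $a\ge1$
\begin{equation}
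\Lambda_a=Kq^{-(1-c)(a-1)},\qquad
\psi_a=\Lambda_a-1,\qquad
\Gamma_a=q^a\psi_a=Kq^{1+c(a-1)}-q^a .
\end{equation}
The $\psi_a$ are positive and nondecreasing in $a$, and
\begin{equation}
\Gamma_a-\Gamma_{a-1}=q^{a-1}\left[1-q-\Lambda_{a-1}(1-q^c)\right].
\label{eq:diff}
\end{equation}
The bracket is negative if $c=1$ and decreases strictly to $-\infty$ with $a$ if $c<1$. Hence $\Gamma$ is unimodal, with a largest maximizer $a^*=a^*(c)$:
\begin{equation}
\Gamma_1<\dots<\Gamma_{a^*-1}\le\Gamma_{a^*}>\Gamma_{a^*+1}>\dots\to0 .
\label{eq:uni}
\end{equation}
As a function of $c$, the term $\Lambda_{a-1}(1-q^c)$ vanishes at $0$, is unimodal, and exceeds $1-q$ at $1$. So the bracket has a single zero in $(0,1)$. It solves $\Lambda_a(q^{-c}-1)=q^{-1}-1$, which is the equation for $\ccr{a}$ in Ref.~\cite{KGT}. Therefore, for $a\ge2$, we have $a\le a^*$ if and only if $c\le\ccr{a}$.

A second family of thresholds will describe absorption. For $a\ge2$,
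\begin{equation}
\Gamma_a\le\psi_1\quad\Longleftrightarrow\quad
c\ge\cab{a}:=\frac{1}{(a-1)\ln q}\,\ln\frac{K-1+q^a}{Kq},
\label{eq:cab}
\end{equation}
and $\cab{a}<1$. Since $\Gamma_1=q\psi_1<\psi_1$ always, we set $\cab{1}=0$. Finally let
\begin{equation}
\hat a=\min\{a\ge a^*:\Gamma_a\le\psi_1\},\qquad
c_\dagger=\max_{2\le a\le N-1}\cab{a}.
\end{equation}
For the model and orbits specified above we prove four statements.

\textbf{(A)} \emph{Every orbit has only finitely many avalanches larger than $\hat a$. Equivalently, avalanches of size at least $a\ge2$ die out on every orbit whenever $c>\ccr{a}$ and $c\ge\cab{a-1}$.}

\textbf{(B)} \emph{An orbit settles if even one neuron is eventually always a leader, and also if only finitely many avalanches are larger than $a^*$. The cyclic sequences of sizes $(a_1,\dots,a_M)$, $\sum_s a_s=N$, on which orbits settle are exactly those with}
\begin{equation}
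a_s\le a^*\quad\text{and}\quad\Gamma_{a_s}\le\psi_{a_{s+1}}\qquad\text{for all } s \bmod M .
\label{eq:list}
\end{equation}
\emph{Each is reached from a nonempty open set of initial states. The phase differences within avalanches and the times between avalanches converge to limits that depend only on the sequence.}

\textbf{(C)} \emph{Every orbit settles unless $\ccr{N}<c<c_\dagger$. This window is nonempty if and only if}
\begin{equation}
\left(K-1+q^{N-1}\right)^{N-1}<Kq\left(K-1+q^{N}\right)^{N-2}.
\label{eq:crit}
\end{equation}

\textbf{(D)} \emph{If \eqref{eq:crit} holds, both ends of the window are sharp: for every $c$ in the window close enough to either end, the orbits from a nonempty open set of initial states never settle. For fixed $b$ and $\varepsilon$ there is an $\eta>0$ such that, for all large $N$, such an open set exists for every $c\in(\ccr{N},\ccr{N}+\eta]$.}

In particular, the following are equivalent: \eqref{eq:crit} fails; every orbit settles for every $c$; and for all $2\le a\le N$ and $c>\ccr{a}$, avalanches of size at least $a$ die out on every orbit. Both cases occur. By (D), inequality \eqref{eq:crit} holds in large networks with fixed $b$ and $\varepsilon$. It fails if $K(1-q)\ge1$, because then $\Gamma_a<Kq\le\psi_1$ for all $a$ and $c$.

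We begin with an identity that holds whatever the firing pattern. As in Ref.~\cite{MS}, the logarithmic rise function makes pulses act linearly. The variable $x=e^{b(u-1)}$ decreases at constant speed, which we scale to $1$, towards the threshold $x=1$. A pulse multiplies $x$ by $q$, and a participant of an avalanche of size $a$ is reset to $Kq^{1-N}(q^{a-1}x)^c$.

Number the spikes $n=1,2,\dots$ in temporal order, and within an avalanche by decreasing potential. Then spikes $n$ and $n+N$ come from the same neuron, and avalanches are integer intervals $[L,L+a)$ with $a\le N$. We call spikes leaders or followers according to the role of their neuron. Let $\tau_n$ be the time between spikes $n-1$ and $n$, with $\tau_1$ counted from the start. For $n\in[L,L+a)$ let $1+y_n$ be the value of $x$ of the spiking neuron just before the avalanche; we call $y_n$ its \emph{lag}. Define
\begin{equation}
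\ell_n=L+a-n,\qquad z_n=q^{n-L}(1+y_n),\qquad D_n=1-z_n,\qquad p_n=\Lambda_{\ell_n}z_n^c-1 .
\end{equation}
A neuron joins an avalanche exactly when the pulses of those before it bring it to threshold, so $z_n\le1$. Hence $D_n\ge0$ and $p_n\le\psi_{\ell_n}$, with equality in both for leaders. Moreover $\tau_n>0$ for leaders and $\tau_n=0$ for followers.

After spike $n$ its neuron restarts from $Kq^{1-N}(q^{\ell_n-1}z_n)^c$. It receives $N-\ell_n$ pulses before spike $n+N$, and $n+N-j$ of them come after the waiting time $\tau_j$. Therefore $z_{n+N}=\Lambda_{\ell_n}z_n^c-\sum_{j=n+1}^{n+N}q^{n+N-j}\tau_j$, that is,
\begin{equation}
p_n+D_{n+N}=\sum_{j=n+1}^{n+N}q^{n+N-j}\tau_j .
\label{eq:one}
\end{equation}
Put $\rho=q^N$. Subtracting $q^{n-m}$ times the same equation for $m$ gives, for $1\le m<n$,
\begin{equation}
p_n+D_{n+N}-q^{n-m}\left(p_m+D_{m+N}\right)=\sum_{j=m+1}^{n}q^{n-j}\left(\tau_{j+N}-\rho\tau_j\right).
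\label{eq:key}
\end{equation}

Consider first the interior of an avalanche $[L,L+a)$. There
\begin{equation}
p_n=q^{n-L}\left(f_a(y_n)+\Lambda_a\right)-1,\qquad f_a(y)=\Lambda_a\left((1+y)^c-1\right).
\end{equation}
The map $f_a$ is the intra-cluster return map of Ref.~\cite{KGT} in our coordinates. We say that the avalanche \emph{splits} at its follower $n$ if $n+N$ is a leader. Then the right side of \eqref{eq:key} with $m=L$ is positive, so $p_n>q^{n-L}\psi_a$. Thus a split at $n$ requires
\begin{equation}
f_a(y_n)>q^{-(n-L)}-1\qquad\text{and}\qquad\Gamma_{\ell_n}>\Gamma_a .
\label{eq:split}
\end{equation}
By \eqref{eq:uni}, avalanches of size $a\le a^*$ never split. If $m<n$ both lie in $[L,L+a)$ and $m+N$ leads the avalanche containing $n+N$, the right side of \eqref{eq:key} vanishes. Then $z_{n+N}=1+p_n-q^{n-m}p_m$, or
\begin{equation}
y_{n+N}=q^{m-L}\left(f_a(y_n)-f_a(y_m)\right).
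\label{eq:lag}
\end{equation}

Now let $n$ be a leader, and let $m+N$ be the last leader before $n+N$. Assume $m\ge1$, which is automatic for $n>N$. Then $\ell_m\le n-m$, and \eqref{eq:key} gives
\begin{equation}
\tau_{n+N}-D_{n+N}\ge\rho\tau_n+\psi_{\ell_n}-q^{n-m}\psi_{\ell_m},
\label{eq:wall}
\end{equation}
with equality if $[m,n)$ is an avalanche. We say that $n$ is \emph{absorbed} if $n+N$ is a follower. The left side is then at most $0$, so absorption requires
\begin{equation}
\psi_{\ell_n}<q^{n-m}\psi_{\ell_m}\le\Gamma_{\ell_m}.
\label{eq:merge}
\end{equation}

Two further facts will be used several times. First, say that $[L,L+a)$ \emph{repeats} if its shift by $N$ is again an avalanche. Its lags are then mapped by $f_a$, which is increasing and concave with $f_a(0)=0$. For $a\ge2$ the lag of the second member lies in $(0,\theta]$, where $\theta=q^{-1}-1$. By \eqref{eq:diff}, $f_a(\theta)\le\theta$ if and only if $a\le a^*$. If $a>a^*$, this lag grows by at least the factor $f_a(\theta)/\theta>1$ at each repetition, so the avalanche cannot repeat forever. This is the instability found in Ref.~\cite{KGT}. If $2\le a\le a^*$, then $c<1$, the map $f_a$ is strictly concave, and its iterates take all positive lags to its largest fixed point $y_a^*\in[0,\theta]$.

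Second, the first cycle of an orbit can be prescribed. Divide $\{1,\dots,N\}$ into intervals. In each choose lags that increase strictly from $0$, with $z_n<1$ for followers. Choose positive waiting times for the leaders with sum less than $K-1$. The initial values
\begin{equation}
x_n(0)=q^{1-n}\Big(z_n+\sum_{j=1}^{n}q^{n-j}\tau_j\Big),\qquad n=1,\dots,N,
\label{eq:init}
\end{equation}
increase with $n$, lie in the admissible range $(1,Kq^{1-N})$, and produce these lags and waiting times. Spike $N+1$ is a leader, since otherwise \eqref{eq:one} with $n=1$ would give $K-1\le\sum_{j=2}^N\tau_j$. The map from the $N$ chosen numbers to \eqref{eq:init} is affine, triangular and invertible, so it takes open sets of choices to open sets of initial states.

Next we prove (A), by showing that merging never creates an avalanche larger than $\hat a$. Let $[m+N,m+N+a)$ be an avalanche with $m\ge1$ and $a>\hat a$. Suppose that $(m,m+a)$ contains a leader, and let $n$ be the last one. Then $n$ is absorbed and $n-m+\ell_n\ge a$. By \eqref{eq:merge} we have $\ell_n<\ell_m$ and $\Gamma_{\ell_m}>\psi_1>\Gamma_1$. Unimodality therefore gives both $\ell_m<\hat a$ and $\Gamma_{\ell_n}\ge\Gamma_1$. But \eqref{eq:merge} also gives
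\begin{equation}
\Gamma_{\ell_n}<q^{n-m+\ell_n}\psi_{\ell_m}\le q^{\hat a+1}\psi_{\hat a}=q\Gamma_{\hat a}\le q\psi_1=\Gamma_1 ,
\end{equation}
a contradiction. Hence all $a$ neurons already fired together in the previous cycle. If there were infinitely many avalanches larger than $\hat a$, some neuron would take part in infinitely many of them. Tracing these backwards shows that its late avalanches are all larger than $\hat a$ and form a decreasing sequence of sets of neurons. One of them would repeat forever, which is impossible because $\hat a\ge a^*$. This proves (A).

Statement (B) rests on the fact that $\Gamma$ is a Lyapunov function for the avalanche that precedes a permanent leader. Let $n+kN$ be a leader for all $k\ge0$, where we may take $n>2N$. Let $s_k$ be the size of the avalanche that ends just before $n+kN$. If $s_{k+1}<s_k$, this avalanche has split, and \eqref{eq:split} gives $\Gamma_{s_{k+1}}>\Gamma_{s_k}$. If $s_{k+1}>s_k$, its leader has been absorbed, and \eqref{eq:merge} holds with $\ell_m\le s_{k+1}-s_k$. Thus $\psi_{s_k}<q^{s_{k+1}-s_k}\psi_{s_{k+1}}$, which is the same inequality. In both cases
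\begin{equation}
s_{k+1}\ne s_k\quad\Longrightarrow\quad\Gamma_{s_{k+1}}>\Gamma_{s_k}.
\end{equation}
So $s_k$ changes at most $N-1$ times. Afterwards the leader of the preceding avalanche is permanent too, and the argument applies to it. After at most $N$ such steps the repeating avalanches cover a whole cycle, and the orbit has settled. If instead all late avalanches have size at most $a^*$, none of them splits. Followers then remain followers, and again the orbit settles.

Once an orbit has settled on $(a_1,\dots,a_M)$, all avalanches repeat forever. Hence $a_s\le a^*$, and the lags of the followers tend to $y^*_{a_s}$. By the equality case of \eqref{eq:wall}, the time between avalanches $s$ and $s+1$ evolves as
\begin{equation}
\tau\mapsto\rho\tau+\psi_{a_{s+1}}-\Gamma_{a_s}.
\label{eq:tau}
\end{equation}
It tends to $(\psi_{a_{s+1}}-\Gamma_{a_s})/(1-\rho)$, which must be nonnegative. This gives \eqref{eq:list}. (If the limit is zero, the two avalanches approach each other without ever merging.) Conversely, prescribe a first cycle with sizes satisfying \eqref{eq:list}. If $M=1$, it repeats forever because it cannot split. If $M\ge2$, go through the avalanches $[m,n)$ in temporal order. When $m+N$ is a leader, there is no split by \eqref{eq:split}, and $n+N$ is a leader by \eqref{eq:wall}. By induction every avalanche repeats, which completes (B).

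Statement (C) now follows. If $c\le\ccr{N}$, then $a^*\ge N$ and (B) applies. If $c>\ccr{N}$ and $c\ge c_\dagger$, then $a^*\le N-1$ and $\Gamma_{a^*}\le\psi_1$. Thus $\hat a=a^*$, and every orbit settles by (A) and (B).

To obtain \eqref{eq:crit}, note that at $c=\ccr{N}$ the maximum of $\Gamma$ is $\Gamma_{N-1}=\Gamma_N$. So $c_\dagger>\ccr{N}$ if and only if $\cab{N-1}>\ccr{N}$. This means that $\Gamma_N<\Gamma_{N-1}$ at $c=\cab{N-1}$; the equivalence also covers $\cab{N-1}\le0$, where the bracket in \eqref{eq:diff} is positive. At this value of $c$ we have $Kq^{1+c(N-2)}=K-1+q^{N-1}$, and the inequality reads $q^c(K-1+q^{N-1})<K-1+q^N$. Raising it to the power $N-2$ gives \eqref{eq:crit}.

What happens inside the window? We start at its lower end. Suppose that for some $1\le k\le N-2$
\begin{equation}
\Gamma_{N-k-1}<\Gamma_N<\Gamma_{N-1}\qquad\text{and}\qquad\psi_k<\Gamma_N .
\label{eq:trap}
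\end{equation}
We claim that an orbit with one avalanche of size $N$ has infinitely many of size at least $N-k$, and never settles. By \eqref{eq:init} this applies to an open set of initial states.

The set $S=\{a\le N:\Gamma_a\ge\Gamma_N\}$ is an integer interval that ends at $N$ and lies in $[N-k,N]$. Let $[L,E)$ be an avalanche with size in $S$, and let $m+N$ lead the avalanche containing $E-1+N$. If $m\le L$, the new avalanche is at least as large as the old one. If $m>L$, its size is at least $E-m$, and $E-m\in S$ by \eqref{eq:split}. Either way its size is in $S$, so sizes in $S$ recur forever. A final pattern would thus contain a size $a\in S$ with $a\le a^*<N$, followed by a size $a'\le N-a\le k$. But then $\psi_{a'}\le\psi_k<\Gamma_N\le\Gamma_a$, contrary to \eqref{eq:list}. The claim follows.

If the window is nonempty, then at $c=\ccr{N}$ we have $\Gamma_{N-2}<\Gamma_{N-1}=\Gamma_N$ and $\psi_1<\Gamma_N$. So \eqref{eq:trap} holds with $k=1$ for all slightly larger $c$, and the lower end is sharp.

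For large networks, fix $b$ and $\varepsilon$, hence $K$, and put $\sigma=-b\varepsilon$ and $g_c(s)=Ke^{-cs}-e^{-s}$. As $N\to\infty$, the quotient $\Lambda_{N-1}(1-q^c)/(1-q)$ tends to $Kc\,e^{(1-c)\sigma}$. This limit crosses $1$ at a single point $c_\infty\in(0,1)$, so $\ccr{N}\to c_\infty$. Since $g_c'(s)=e^{-s}(1-Kc\,e^{(1-c)s})$, the function $g_{c_\infty}$ increases strictly on $[0,\sigma]$, starting from $K-1$. Choose $\alpha\in(0,1)$ with $Ke^{\alpha\sigma}-1<g_{c_\infty}(\sigma)$, and let $k=\lfloor\alpha N\rfloor$. Uniformly in $c$,
\begin{equation}
\Gamma_{N-k-1}\to g_c\big((1-\alpha)\sigma\big),\qquad
\Gamma_N\to g_c(\sigma),\qquad
\psi_k\le Ke^{\alpha\sigma}-1+o(1).
\end{equation}
For large $N$ the first and last inequalities in \eqref{eq:trap} therefore hold on a fixed neighborhood of $c_\infty$. The middle one holds for all $c>\ccr{N}$. This proves the last sentence of (D).

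As a numerical illustration, take the network simulated in Ref.~\cite{KGT}, with $N=50$, $b=-3$, $\te=0.0175$ and $\ccr{50}\approx0.0595$. At $c=0.07$ one finds $\psi_7\approx1.055$, $\Gamma_{42}\approx1.14123$, $\Gamma_{50}\approx1.14278$ and $\Gamma_{49}\approx1.14335$, so \eqref{eq:trap} holds with $k=7$. Although synchrony is unstable there, nearly synchronous orbits keep producing avalanches of at least $43$ neurons and reach no cluster state.

It remains to treat the upper end of a nonempty window. Here we construct a cluster that alternately absorbs the neuron behind it and ejects its leader, while all other neurons fire singly. From now on let $a=a^*(c_\dagger)$. Then $2\le a\le N-1$, and $\Gamma_a=\psi_1>\Gamma_{a+1}$ at $c_\dagger$. For $c$ slightly below $c_\dagger$ we still have $a^*=a$, and
\begin{equation}
\delta:=\Gamma_a-\psi_1>0,\qquad\psi_1-\Gamma_{a+1}\ge\delta_0 ,
\label{eq:delta}
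\end{equation}
where $\delta_0>0$ is fixed and $\delta\to0$ as $c\uparrow c_\dagger$. We take $\delta\le\rho\delta_0/2$.

Say that the orbit is in state $(L,s)$, with $s\in\{a,a+1\}$, if $[L,L+s)$ is an avalanche, the \emph{cluster}, and $L+s,\dots,L+N$ are all leaders. Write $n=L+s$. The cluster cannot split if $s=a$. If $s=a+1$, we call a split at any of $L+2,\dots,L+a$ \emph{bad}. We first describe the dynamics in the absence of bad splits.

Suppose that some $j\in[n,L+N]$ is absorbed, and let $m+N$ lead the avalanche containing $j+N$. Then $m\ge L$, and $\psi_1<q^{j-m}\psi_{\ell_m}$ by \eqref{eq:merge}. This excludes $\ell_m=1$, so $m$ lies in the cluster. By \eqref{eq:delta} it also excludes $j-m\ge a+1$. Without a bad split $m\le n-a$, so the only possibility is $j=n$ and $m=n-a$. Note also that by \eqref{eq:merge} the leader of the next cluster is not absorbed, since $\psi_a>\Gamma_a=\max\Gamma$. The transitions are therefore as follows.

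(i) If $s=a$, the equality case of \eqref{eq:wall} reads $\tau_{n+N}-D_{n+N}=\rho\tau_n-\delta$. If this number is positive, the next state is $(L+N,a)$. Otherwise it is $(L+N,a+1)$, and the new member has $D_{n+N}<\delta$, hence lag $q^{-a}-1+O(\delta)$.

(ii) If $s=a+1$ and $\tau_n\ge\delta_0$, the cluster either repeats or splits at $L+1$. In the second case \eqref{eq:wall} with $m=L+1$ gives $\tau_{n+N}\ge\rho\delta_0-\delta\ge\rho\delta_0/2$. So $n$ is not absorbed, and the next state is $(L+N+1,a)$.

The hypothesis $\tau_n\ge\delta_0$ in (ii) is always met. Indeed, whenever the next state is $(L+N,a+1)$, inequality \eqref{eq:wall} for the leader $L+a+1$ gives $\tau_{L+N+a+1}\ge\psi_1-q^{a+1}\psi_s\ge\delta_0$. Neither size can repeat forever, the first because $\delta>0$ and the second because $a+1>a^*$. So an orbit that starts in state $(1,a)$ and has no bad split never settles.

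The last member is never split off, because $\Gamma_1=q\psi_1\le q\Gamma_a<\Gamma_{a+1}$, also at $c=c_\dagger$. If $\Gamma_{a-1}<\Gamma_{a+1}$ at $c_\dagger$, then \eqref{eq:uni} and \eqref{eq:split} exclude all bad splits for $c$ near $c_\dagger$, and \eqref{eq:init} supplies the open set.

We may therefore assume $\Gamma_{a-1}\ge\Gamma_{a+1}$ at $c_\dagger$, which forces $a\ge3$. In this case we show that the long wait for each absorption packs the followers so tightly that only the leader can be ejected. With $h=-\ln q$ the assumption reads $\Lambda_a\sinh(ch)\ge\sinh h$. As $\sinh(ch)<c\sinh h$, the map $f=f_a$ has slope $\lambda=c\Lambda_a>1$ at $0$. Its fixed point $y^*=y_a^*$ is then positive, with slope $\mu\in(0,1)$. Writing $1+y^*=e^{2\xi}$ and eliminating $\Lambda_a$ by $f(y^*)=y^*$ gives
\begin{equation}
\lambda\mu=\left(\frac{c\sinh\xi}{\sinh(c\xi)}\right)^2>1,
\qquad\text{so that}\qquad\mu=\lambda^{-\nu}\ \text{ with }\ 0<\nu<1 .
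\label{eq:nu}
\end{equation}
These quantities are continuous in $c$ at $c_\dagger$. Below, $A\asymp B$ means that $A/B$ lies between two positive constants. All constants are independent of time and of $c$ near $c_\dagger$, and $o(1)$ refers to $c\uparrow c_\dagger$.

Using \eqref{eq:init}, take the open set of initial states of type $(1,a)$ in which $\tau_{a+1}$ and all differences of lags in the cluster exceed a small fixed constant. Divide the orbit into \emph{rounds}, each ending with an ejection. By (ii), and since no waiting time exceeds $Kq^{1-N}$, every round starts with $\tau_n\asymp1$. By (i), the absorption then occurs after $T=T_0+O(1)$ applications of $f$, where $T_0=\ln\delta/\ln\rho\to\infty$.

We estimate $f^T$ by the usual bounded distortion argument \cite{dMvS}. For $\lambda^{-T_0}\le y\le q^{-a}$, let $k$ be the first index with $f^k(y)\ge y^*/2$. By concavity, the iterates grow geometrically before time $k$, and their distance from $y^*$ decays geometrically afterwards. Now $\ln(f(w)/\lambda w)$ and $\ln(f'(w)/\lambda)$ are $O(w)$, while $\ln(f'(w)/\mu)=O(|w-y^*|)$. So these errors have bounded sums over the respective parts of the trajectory. It follows that $\lambda^k\asymp1/y$, that $k\le T+O(1)$, and that $(f^T)'(y)\asymp\lambda^k\mu^{T-k}\asymp\lambda^{-\nu T_0}y^{-1-\nu}$. Integration yields
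\begin{equation}
f^T(y')-f^T(y)\asymp\left(\lambda^{T_0}y\right)^{-\nu}\frac{y'-y}{y'}
\qquad\text{for }\lambda^{-T_0}\le y<y'\le q^{-a}.
\label{eq:dist}
\end{equation}

Call a round \emph{good} if at its start the second member has lag at least $\lambda^{-(1+\nu)T_0/2}$. In a good round, \eqref{eq:dist} applied to a lag and to $y^*$ shows that at the absorption the members of rank $2,\dots,a$ have lags $y^*+o(1)$. The new member lags behind them by an amount $\asymp1$, since $y^*\le\theta<q^{-a}-1$. The lag of the second member now grows by at least a fixed factor greater than $1$ per cycle and cannot exceed $\theta$. So the enlarged cluster repeats only $O(1)$ times. During this time the lags of ranks $2,\dots,a$ stay within $o(1)$ of each other, and are thus at most $\theta+o(1)$. Since
\begin{equation}
f_{a+1}(\theta)=q^{c-1}f(\theta)\le q^{-2}-q^{-1}<q^{-2}-1,
\end{equation}
the first condition in \eqref{eq:split} rules out splits at $L+2,\dots,L+a-1$. A split at $L+a$ was excluded above. Hence a good round has no bad split and ends with the ejection of the leader.

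Finally we show that all rounds are good. Label the members at the start of round $t=0,1,\dots$ by $t,\dots,t+a-1$ in firing order. For $i<j$ let $d_t(i,j)>0$ be the difference of their lags, and let $v_t(j)=d_t(t,j)$ be the lag of $j$. The $O(1)$ maps \eqref{eq:lag} applied after the absorption change differences by bounded factors. So if round $t$ is good, \eqref{eq:dist} gives
\begin{align}
d_{t+1}(i,j)&\asymp\left(\lambda^{T_0}v_t(i)\right)^{-\nu}\frac{d_t(i,j)}{v_t(j)} && (t<i<j<t+a),\label{eq:round}\\
d_{t+1}(i,t+a)&\asymp1 && (t<i<t+a).\label{eq:far}
\end{align}
Round $0$ is good because all $d_0(i,j)\asymp1$. Introduce ratios and cross ratios
\begin{equation}
r_t(j)=\frac{v_t(j)}{v_t(j+1)}<1,\qquad
\chi_t(i,j)=\frac{d_t(i+1,j)\,d_t(i,j+1)}{d_t(i,j)\,d_t(i+1,j+1)},
\end{equation}
the former for $t<j\le t+a-3$ and the latter for $i\ge t$ and $i+2\le j\le t+a-2$. (For $a=3$ there are none, and none are needed.) Insert \eqref{eq:round} and \eqref{eq:far}, and use that all distances to the last member are $\asymp1$ at the start of a round. As long as the rounds are good, this gives
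\begin{align}
r_{t+1}(j)&\asymp\chi_t(t,j) && (t+2\le j\le t+a-2),\label{eq:r1}\\
\chi_{t+1}(i,j)&\asymp\chi_t(i,j) && (i>t,\ i+2\le j\le t+a-2),\label{eq:r2}\\
\chi_{t+1}(i,t+a-1)&\asymp r_t(i)^\nu && (t<i\le t+a-3).\label{eq:r3}
\end{align}

Suppose that rounds $0,\dots,t$ are good. By \eqref{eq:r1} and at most $a$ uses of \eqref{eq:r2}, we have $r_{t+1}(j)\asymp\chi_{t_0}(t,j)$ with $t_0=\max(0,j-a+2)$. This is $\asymp1$ if $t_0=0$, and $\asymp r_{t_0-1}(t)^\nu$ otherwise, by \eqref{eq:r3}. Hence there is a constant $C\ge1$ such that each ratio up to time $t+1$ is at least $C^{-1}$, or at least $C^{-1}$ times the $\nu$-th power of an earlier ratio. Because $\nu<1$, induction shows that all of them are at least $C^{-1/(1-\nu)}$. Multiplying the ratios at time $t+1$ and using \eqref{eq:round},
\begin{equation}
v_{t+1}(t+2)\asymp d_{t+1}(t+1,t+a-1)\asymp\left(\lambda^{T_0}v_t(t+1)\right)^{-\nu}\ge q^{a}\lambda^{-\nu T_0}.
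\end{equation}
The constants do not depend on $t$, and $\nu<(1+\nu)/2$. So for $c$ close enough to $c_\dagger$, round $t+1$ is good as well. Thus no bad split ever occurs, and (D) is proved. Together with (A) this also shows that avalanches of size at least $a+1$ disappear for good exactly at $c_\dagger$, strictly later than at the local bifurcation point $\ccr{a+1}$.

In summary, for globally coupled neurons with the rise function $U_b$, a linear partial reset and distinct initial phases, the sequence $\Gamma_a$ controls the global dynamics. The position of its maximum is the largest stable cluster size, as determined by the bifurcation points of Ref.~\cite{KGT}. When that size is below $N$, the height of the maximum decides whether such a cluster absorbs a single neuron behind it and so makes itself unstable. If it does not, every orbit settles and the local size limit holds globally. If it does, recurring avalanches are still bounded by $\hat a$, but near both ends of this parameter window open sets of orbits never settle. We have not determined whether such orbits exist for every $c$ in the window, whether they are asymptotically periodic over many cycles, or whether $\hat a$ is attained when it exceeds $a^*+1$.

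A front oscillator that leaves a cluster and rejoins it from behind was described by L\"ucken and Yanchuk \cite{LY} for smooth phase response curves without avalanches. There the motion follows a homoclinic loop of the synchronous state, and in simulations the excursions become ever rarer. Here it is caused by the size dependence of the residual charge, and near $c_\dagger$ it involves a cluster that need not contain the whole network. Identity \eqref{eq:key} uses the logarithmic form of $U_b$, and it remains open whether a Lyapunov function like $\Gamma$ exists for other convex rise functions.

\end{document}
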